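# Fooling and Deterministically Learning AC⁰ with Nearly Optimal Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Fix $d\ge2$, let $1/m\le\epsilon\le1/4$, and put $\Lambda=\log((\log m)/\epsilon)$. We prove that $O(\Lambda\log^{d-1}m)$-wise independence $\epsilon$-fools every AC⁰ circuit of depth $d$ with $m$ wires. This is optimal up to a constant factor when $\epsilon\le1/\log m$, and up to a factor $O(\log\log m)$ in the rest of the range.

The proof tolerates a small bias. It therefore gives a pseudorandom generator with seed length $O(\Lambda\log^{d-1}m\log\log m+\log\log n)$. It also gives a deterministic membership query algorithm that learns these circuits under the uniform distribution in time $\mathsf{poly}(n)\cdot2^{O(\Lambda\log^{d-1}m\log\log m)}$. At constant error, the seed is shorter than the previous best by almost a factor of $\log m$. No unproved assumption is used.

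**Keywords:** Constant depth circuits; Bounded independence; Membership queries; Derandomization; Fourier transform

# Chapter 1. Introduction

## 1.1 Introduction

An AC⁰ circuit is a constant depth circuit of unbounded fan-in AND and OR gates. DNFs are the case of depth two. This paper asks how small a fixed set of inputs can be if it is to replace random samples in estimating and learning such circuits.

Linial, Mansour and Nisan [LMN93] learned AC⁰ by estimating low degree Fourier coefficients. Membership queries let a learner search for the large coefficients directly [GL89, KM93]. With the concentration bounds of Mansour [Man95] and Tal [Tal17], this learns circuits of depth $d$ and size $m$ in randomized time
$$\mathsf{poly}(n)\cdot2^{O(\log^{d-1}m\,\log\log m\,\log(1/\epsilon))}.\tag{1.1}$$
Other randomized methods are faster. Jackson [Jac97] learns DNFs in polynomial time. For $d\ge3$, Gheorghiu [Ghe27] learns polynomial size circuits in time $2^{O(\log^{d-1}n/\log\log n)}$.

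Oh [Oh20] studied deterministic versions of the Fourier algorithms. That thesis learns polynomial size DNFs in time $n^{\tilde O(\log n\log(1/\epsilon))}$, and polynomial size circuits of depth $d$ in time $2^{\log^{2d+O(1)}n\,\log(1/\epsilon)}$. It reaches (1.1) for DNFs by assuming an optimal pseudorandom generator (PRG). It closes by asking for better generators for AC⁰, and for a deterministic Goldreich–Levin algorithm for functions that are only approximated by polynomials of small $L_1$ norm.

The difficulty is that a polynomial which approximates a circuit under the uniform distribution may fail to do so on the chosen sample. The same difficulty underlies the conjecture of Linial and Nisan [LN90] that independence of order $\log^{d-1}m$ fools depth $d$. An example of Mansour (see [LV96]) shows that $\Omega(\log^{d-1}m\log(1/\epsilon))$ is necessary. For DNFs, Bazzi [Baz09] proved that $O(\log^2(m/\epsilon))$ is sufficient, and Razborov [Raz09] simplified the proof. Braverman [Bra10] obtained a polylogarithmic bound at every depth. Tal [Tal17] and Harsha and Srinivasan [HS19] lowered it to $(\log m)^{3d+O(1)}\log(1/\epsilon)$.

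Specially designed generators do better [DETT10, GMR13, ST19, Kel21]. The shortest seed we know of at general depth is Lyu's $O(\log^{d-1}m\,\log(m/\epsilon)\log\log m)$ [Lyu22]. The factor $\log(m/\epsilon)$ remains even at constant error, and is not present in (1.1).

## 1.2 Our Results

Throughout, $d\ge2$ is fixed, $m\ge4$, size means number of wires, and implicit constants may depend on $d$. We write
$$\Lambda=\log\big((\log m)/\epsilon\big).$$
A distribution is *$(K,\beta)$-biased* if every nonempty parity of at most $K$ variables has expectation at most $\beta$ in absolute value. The case $\beta=0$ is $K$-wise independence.

**Main Theorem 1.** *Let $1/m\le\epsilon\le1/4$. There are $K=O(\Lambda\log^{d-1}m)$ and $\beta=(\log m)^{-O(K)}$ such that every $(K,\beta)$-biased distribution $\epsilon$-fools every circuit of depth $d$ and size $m$. In particular, $K$-wise independence does so, and there is an explicit $\epsilon$-PRG for these circuits on $n$ variables with seed length*
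$$O(\Lambda\log^{d-1}m\,\log\log m+\log\log n).$$

For $1/m\le\epsilon\le1/\log m$, the independence needed to fool depth $d$ is therefore $\Theta(\log^{d-1}m\log(1/\epsilon))$. At constant error a factor $\log\log m$ separates the two bounds.

**Main Theorem 2.** *Let $1/m\le\epsilon\le1/4$. Circuits of depth $d$ and size $m$ on $n$ variables can be learned to error $\epsilon$ under the uniform distribution by a deterministic membership query algorithm running in time*
$$\mathsf{poly}(n)\cdot2^{O(\Lambda\log^{d-1}m\,\log\log m)}.$$
*The queries depend only on $n,m,d,\epsilon$.*

For $1/m\le\epsilon\le1/\log m$ this is the randomized bound (1.1). In that range it removes the assumption from [Oh20, Theorem 6.0.3] and extends the conclusion to every depth.

Both theorems come from one polynomial that approximates the circuit under all sufficiently unbiased distributions. Below, $\|P\|_1$ is the sum of the absolute values of the Fourier coefficients of $P$.

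**Main Lemma.** *Let $1/m\le\epsilon\le1/4$. There are $K=O(\Lambda\log^{d-1}m)$, $L=(\log m)^{O(K)}$ and $\beta=(\log m)^{-O(K)}$ with the following property. Every circuit $f$ of depth $d$ and size $m$ has a polynomial $P$, of degree at most $K$ and with $\|P\|_1\le L$, such that*
$$\mathbb E_{\mathcal D}[(f-P)^2]\le\epsilon^2\quad\text{for every $(K,\beta)$-biased }\mathcal D.$$

We outline the proof. Write $f$ as an OR of subcircuits $T_i$, and divide the cube into cells according to the first $T_i$ that accepts. As in Bazzi's and Razborov's arguments, we seek functions $v_i$ that equal $1$ on cell $i$ and are small elsewhere. Those arguments add up separate errors over the $T_i$, which costs a factor $\log m$ in the degree. We avoid that loss in two steps.

First, we use a smooth degree cutoff and bound the resulting errors for all cells together. This relies on an inequality from the decision list compression of Lovett, Wu and Zhang [LWZ20].

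Second, we split the overlaps between the $T_i$ into pieces according to how many variables can be erased while preserving them. A piece that survives erasure at rate $\rho$ has magnitude at most $\exp(O(\rho\log^{d-1}m))$. Its error above degree $k$ is damped by $\exp(-\rho k/2)$, as in "bounded independence plus noise" [HLV18]. Both exponents are linear in $\rho$, so one value of $k$ serves all rates.

# Chapter 2. Preliminaries

## 2.1 Fourier transform

Logarithms are to base two. For $h$ on $\{0,1\}^n$ write $h=\sum_A\hat h(A)\chi_A$, where $\chi_A(x)=(-1)^{\sum_{e\in A}x_e}$. The parts of degree at most $k$ and above $k$ are $h^{\le k}$ and $h^{>k}$. The operator $N$ is defined by $N\chi_A=|A|\chi_A$.

Functions may take vector values, and $|\cdot|$ is then the Euclidean norm. We set
$$\|h\|_{\mathcal D}=(\mathbb E_{\mathcal D}|h|^2)^{1/2},\qquad\|h\|=\|h\|_{\mathcal U},\qquad\|h\|_1=\sum_A|\hat h(A)|,$$
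where $\mathcal U$ is uniform. If $\mathcal D$ is $(K,\beta)$-biased and $\deg h\le K/2$, expanding the square gives
$$\|h\|_{\mathcal D}\le\|h\|+\sqrt\beta\,\|h\|_1.\tag{2.1}$$

A distribution $\mathcal D$ *$\epsilon$-fools* $f$ if $|\mathbb E_{\mathcal D}f-\mathbb E_{\mathcal U}f|\le\epsilon$. A learner is given $n,m,d,\epsilon$ and an oracle for $f$. It must output a hypothesis that differs from $f$ on at most an $\epsilon$ fraction of the cube.

## 2.2 Restrictions

Circuits take values in $\{0,1\}$ and have literals or constants as inputs. A *$p$-random* set contains each element independently with probability $p$. The *$S$-subcube through $x$* consists of the points that agree with $x$ outside $S$.

**Definition 2.2.1.** A Boolean function is *$p$-tame* if the following holds for all $u\ge0$. For $p$-random $S$ and uniform $x$, its decision tree depth on the $S$-subcube through $x$ is at least $u$ with probability at most $e^{-2u}$.

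**Theorem 2.2.2** ([Ros19]). *For every fixed $j\ge1$ there is $c>0$ such that circuits of depth at most $j$ and size at most $M$ are $p$-tame for $p=c/\log^{j-1}M$.*

**Theorem 2.2.3** ([Tal17]). *A circuit $T$ of fixed depth $j$ and size $M$ satisfies $\sum_{|A|=\ell}|\hat T(A)|\le O(\log^{j-1}M)^\ell$ for every $\ell$.*

The *canonical decision tree* of an ordered DNF selects the first term not yet falsified. It rejects if there is none and accepts if that term is satisfied. Otherwise it queries all remaining variables of the term and repeats.

**Theorem 2.2.4** (Switching lemma [Hås86]; see [Bea94]). *Restrict a DNF of width $w$ to a $p$-random subcube through a uniform point. Its canonical decision tree has depth greater than $t$ with probability at most $O(pw)^t$.*

Call a subset of the cube *simple* if it is recognized by a circuit of depth $O(1)$ and size $2^{(\log m)^{O(1)}}$. By Theorem 2.2.3, the indicator $E$ of a simple set satisfies
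$$\|E^{\le\ell}\|_1\le(\log m)^{O(\ell)}.\tag{2.2}$$
We need the usual depth reduction, together with the fact that its trees can be recognized by such circuits.

**Lemma 2.2.5.** *Consider a layered circuit with $d-1$ layers, several outputs, and at most $m$ wires and variables. Let $t=\Theta(\log m)$. There are random sets $Z_1\supseteq\dots\supseteq Z_{d-1}=Z$, with $Z$ being $p_0$-random for some $p_0=\Theta(t^{2-d})$, and a rule with these properties.*

1. *Given the sets and the values of $x$ outside $Z$, the rule either fails or gives, for each output, a decision tree of depth at most $t$ computing it on the $Z$-subcube through $x$.*
2. *For uniform $x$, it fails with probability at most $m2^{-t}$.*
3. *Fix the sets, an output and a partial assignment $\pi$. The set of $x$ for which the rule succeeds and $\pi$ is an accepting path of that output's tree is simple.*

*Proof.* Let $Z_0=[n]$. For a small constant $c$, let $Z_1$ be $c$-random, and let each later $Z_a$ be a $(c/t)$-random subset of $Z_{a-1}$. Give each input its obvious tree.

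For an OR gate in layer $a$, form the DNF of accepting paths of its children's trees, sorted by a fixed order on partial assignments. Fix the variables outside $Z_a$ according to $x$ and take the canonical tree. Treat AND gates dually. Fail if any tree has depth above $t$. This gives (1), and Theorem 2.2.4 with a union bound gives (2).

For (3), induct on the layers, treating accepting and rejecting paths together. The first $t+1$ queries of a branch are specified by their answers and the list of selected terms. There are $2^{O(t^2\log m)}$ such specifications. A specification is correct exactly when a certain conjunction holds. Each conjunct asserts or denies that a given term is present and is not falsified by $x$ outside $Z_a$. Presence of a term is an OR of predicates from the previous layer.

Thus the path predicates of layer $a$ need only constant additional depth and size $2^{(\log m)^{O(1)}}$. The same holds for the event that some branch makes $t+1$ queries. ∎

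## 2.3 Lists and cells

A *list* is a sequence of Boolean functions $T_1,\dots,T_r$ with $T_r\equiv1$. Its *cells* are
$$\Pi_i=T_i\prod_{j<i}(1-T_j).$$
They partition the cube. We write $T$ and $\Pi$ for the vectors $(T_i)$ and $(\Pi_i)$ when a list is fixed.

The next lemma is a variant of the main inequality of [LWZ20]. We use Shearer's inequality in place of hypercontractivity.

**Lemma 2.3.1.** *Take a sequence of conjunctions, of widths $w_1,w_2,\dots$. Let $\pi_u$ be the uniform probability that conjunction $u$ is the first one satisfied. Then $\sum_u8^{-w_u}\pi_u^{1/4}\le1$.*

*Proof.* Let $E_u$ be the event in question, and let $V$ be a $\frac14$-random set of variables. Among the conjunctions whose variables all lie in $V$, the projections of the $E_u$ to $V$ are disjoint. Their densities therefore sum to at most $1$.

Conjunction $u$ lies in $V$ with probability $4^{-w_u}$. Condition on this. The set $E_u$ is the product of one assignment to these $w_u$ variables and a set $E'$ of density at least $\pi_u$. By Shearer's inequality, the expected logarithm of the density of the projection of $E'$ is at least $\frac14\log\pi_u$. By Jensen's inequality, the projection of $E_u$ has expected density at least $2^{-w_u}\pi_u^{1/4}$. Sum over $u$. ∎

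# Chapter 3. Smooth truncation of the Fourier expansion

For a parameter $0<\alpha\le1/12$, define $s>2$ by $1/s=1/2-\alpha$, and put $\|h\|_*=(\mathbb E_{\mathcal U}|h|^s)^{1/s}$. Hölder's inequality gives $\|1_Eh\|\le\Pr[E]^\alpha\|h\|_*$, also for events $E$ that involve additional randomness.

## 3.1 The cutoff

We use Ingham's construction by repeated convolution [Ing34].

**Lemma 3.1.1.** *For each integer $\ell\ge2^{10}$ there is an operator $F_\ell=\phi(N)$, where $0\le\phi\le1$, $\phi=1$ on $[0,\ell]$ and $\phi=0$ on $[2\ell,\infty)$, with these properties.*

1. *$F_\ell=\frac1{2\pi}\int_{-\pi}^{\pi}\kappa(\theta)e^{-\mathrm i\theta N}d\theta$, where $|\kappa(\theta)|\le9\ell\exp\big(-\frac{\ell|\theta|}{25\log\ell}\big)$.*
2. *If $\alpha\le1/(200\log\ell)$, then $\|F_\ell h\|_*\le13\ell\|h\|_*$.*

*Proof.* Put $B=\lfloor\ell/(20\log\ell)\rfloor\ge\ell/(25\log\ell)$. For $1\le j\le4B$, let $X_j$ be independent and uniform on $\{0,\dots,a_j-1\}$, where $a_j=\lceil9B/j\rceil$. Then $\sum_ja_j\le\ell$. For $u\in\mathbb Z$ define
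$$\phi(u)=\Pr\Big[\big|u-\sum_jX_j\big|\le\ell\Big],$$
which has the stated values. Its transform is
$$\Phi(\zeta)=\sum_u\phi(u)e^{u\zeta}=\Big(\sum_{u=-\ell}^{\ell}e^{u\zeta}\Big)\prod_j\mathbb Ee^{X_j\zeta}.$$

Let $\zeta=\sigma|\theta|+\mathrm i\theta$, with $\sigma\ge0$ and $|\theta|\le\pi$. Since $|e^\zeta-1|\ge2|\theta|/\pi$, summing a geometric series gives
$$|\mathbb Ee^{X_j\zeta}|\le e^{a_j\sigma|\theta|}\min\{1,\pi/(a_j|\theta|)\}.$$
The minimum is at most $1/e$ for $j\le B|\theta|$. Hence
$$|\Phi(\zeta)|\le9\ell\,e^{(2\ell\sigma-B)|\theta|}.$$
The endpoints of this contour differ by $2\pi\mathrm i$, so integrating term by term yields
$$F_\ell=\frac1{2\pi\mathrm i}\int\Phi(\zeta)e^{-\zeta N}d\zeta.$$
Taking $\sigma=0$ proves (1).

For (2), fix $\tau\ge0$ and consider the operators $\exp(-\tau e^{\pm\mathrm i\pi z/2}N)$ on the strip $0\le\operatorname{Re}z\le1$. On the left edge they are noise operators, hence contractions of $L^\infty$. On the right edge they are unitary. Stein's interpolation theorem [Ste56] at $z=2/s$ shows that $e^{-\zeta N}$ contracts $\|\cdot\|_*$ when $|\arg\zeta|=\pi/s$.

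This is our contour with $\sigma=\tan(\pi\alpha)\le4\alpha\le B/(2\ell)$. On it $|\Phi|\le9\ell$, and its length is at most $2\sqrt2\pi$. ∎

## 3.2 Multiplication by one circuit

Multiplication by a tame function moves very little Fourier weight between distant degrees.

**Lemma 3.2.1.** *Let $T$ be $p$-tame.*

1. *If $\deg h\le\ell$, then $\|(Th)^{>8\ell}\|\le3e^{-2\alpha p\ell}\|h\|_*$.*
2. *If $h^{\le8\ell}=0$, then $\|(Th)^{\le\ell}\|\le3e^{-2\alpha p\ell}\|h\|_*$.*

*Proof.* Put $\mu=p\ell$. Both claims are trivial if $\mu<3$, so assume $\mu\ge3$. Let $S$ be $p$-random. Let $R_{\le u}$ and $R_{>u}$ project onto the characters with $|A\cap S|\le u$ and $|A\cap S|>u$. Chernoff's bound gives
$$\Pr[|A\cap S|>2\mu]\le e^{-\mu/3}\ \text{ if }|A|\le\ell,\qquad\Pr[|A\cap S|\le4\mu]\le e^{-\mu}\ \text{ if }|A|>8\ell.$$

Write $T=T'+T''$, where $T'$ equals $T$ on the $S$-subcubes on which $T$ has depth at most $\mu$, and is zero elsewhere. Then $T'$ has degree at most $\mu$ in the variables of $S$. By Hölder's inequality, $\mathbb E_S\|T''h\|^2\le e^{-4\alpha\mu}\|h\|_*^2$.

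In case (1), $R_{>4\mu}(Th)=R_{>4\mu}(T''h+T'R_{>2\mu}h)$. Therefore
$$\tfrac12\|(Th)^{>8\ell}\|^2\le\mathbb E_S\|R_{>4\mu}(Th)\|^2\le2(e^{-4\alpha\mu}+e^{-\mu/3})\|h\|_*^2\le4e^{-4\alpha\mu}\|h\|_*^2.$$
In case (2), the same calculation applies to $R_{\le2\mu}(Th)=R_{\le2\mu}(T''h+T'R_{\le4\mu}h)$. ∎

## 3.3 Multiplication by a list of circuits

The next lemma replaces the sum of errors over the subcircuits. Its bound tends to $1$ as $\theta\to0$, and grows slowly enough to be absorbed by the decay of $\kappa$.

**Lemma 3.3.1.** *Let $T_1,\dots,T_r$ be a list of $p$-tame functions. Let $b^{(j)}$ be vector valued functions with $|b^{(j)}(x)|\le\Pi_j(x)$. For real $\theta$ and $\lambda=2^{19}|\theta|/p$,*
$$\Big\|\sum_jT_j\,e^{\mathrm i\theta N}b^{(j)}\Big\|^2\le(2r)^\lambda.$$

*Proof.* The left side is at most $(\sum_j\|\Pi_j\|)^2\le r$, and is at most $1$ when $\theta=0$. So assume $0<\lambda<1$.

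*Reduction to subcubes.* Write $e^{\mathrm i\theta N}=\prod_eU_e$, where $U_e$ is a unitary acting on variable $e$ and $\|U_e-I\|_{\rm op}\le|\theta|$. Put $\rho=2|\theta|$. For an operator $X$ define
$$\mathcal B_e(X)=X+(U_e^*XU_e-X)/\rho.$$
These maps commute. Each increases the operator norm by a factor of at most $2$, and $\mathcal B_e$ fixes operators that act trivially on variable $e$. For $\rho$-random $S$ and $\mathcal B_S=\prod_{e\in S}\mathcal B_e$, independence gives
$$e^{-\mathrm i\theta N}Xe^{\mathrm i\theta N}=\mathbb E_S\,\mathcal B_S(X).\tag{3.1}$$

Generate $S$ as a $q$-random subset of a $p$-random set $V$, where $q=\rho/p=4^{-9}\lambda$. On each $V$-subcube choose a minimum depth tree for $T_j$, and call its depth $t_j$. On an $S$-subcube, restrict this tree and define
$$\omega_j=\sum_{\text{leaves}}2^{\text{depth of the leaf}}.$$
Let $\pi_j$ be the density of cell $j$ in this $S$-subcube.

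Regard $T_j$ as a multiplication operator. Then $\mathcal B_S(T_j)$ acts separately on each $S$-subcube. Its norm there is at most $\omega_j$, because $T_j$ is the sum of the indicators of its accepting paths. By (3.1), unitarity and convexity,
$$\Big\|\sum_jT_je^{\mathrm i\theta N}b^{(j)}\Big\|^2\le\mathbb E\Big(\sum_j\omega_j\sqrt{\pi_j}\Big)^2,\tag{3.2}$$
where the expectation is over $V$, $S$ and the subcube.

*The estimate on one subcube.* Apply Lemma 2.3.1 to the accepting paths of the first restricted tree, followed by those of the second, and so on. A path of tree $j$ of length $w$ has $8^w\le\omega_j^3$. Since fourth roots are subadditive, $\sum_j\omega_j^{-3}\pi_j^{1/4}\le1$. Hölder's inequality now gives
$$\sum_j\omega_j\sqrt{\pi_j}=\sum_j(\omega_j^{-3}\pi_j^{1/4})^{2/3}(\omega_j^9\pi_j)^{1/3}\le\Big(\sum_j\omega_j^9\pi_j\Big)^{1/3}.$$
The last sum is at least $1$. So (3.2) is at most $\mathbb E\,\omega_{j(x)}^9$, where $x$ is uniform, $j(x)$ is its cell, and the subcubes pass through $x$.

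*Averaging.* Fix $x$ and $V$. This fixes $j=j(x)$ and its tree. With probability $1-q$ the root variable is fixed and we pass to one subtree. With probability $q$ it stays free. In that case, if the restricted subtrees have weights $\omega'$ and $\omega''$, then
$$\omega_j^9=(2\omega'+2\omega'')^9\le4^9\cdot\tfrac12(\omega'^9+\omega''^9).$$
The root variable does not occur in the subtrees. Induction on the depth gives $\mathbb E_S\,\omega_j^9\le(1+4^9q)^{t_j}\le e^{\lambda t_j}$.

Finally, tameness gives $\mathbb Ee^{t_j}\le2$ for each $j$. Since $\lambda<1$,
$$\mathbb E\,e^{\lambda t_{j(x)}}\le\Big(\sum_j\mathbb Ee^{t_j}\Big)^\lambda\le(2r)^\lambda.\qquad∎$$

# Chapter 4. Approximation under biased distributions

We prove the Main Lemma in this chapter. We discard unused variables, complement $f$ if necessary, and replace $m$ by a polynomial in $m$. We may then assume that the circuit is layered and alternating, and that
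$$f=T_1\vee\dots\vee T_{r-1},\qquad n,r\le m,$$
where each $T_i$ has depth $d-1$ and an AND gate on top. Append $T_r\equiv1$, so that $f=1-\Pi_r$.

First set
$$t=\lceil\log(100m^4)\rceil,\quad J=\lceil\log(10/\epsilon)\rceil,\quad\delta=\frac{\epsilon}{10\cdot11^J\,t\,e^{2t}m^2},\quad M=m\big(\lceil m/\delta^2\rceil+1\big).$$
Since $\epsilon\ge1/m$, we have $M=m^{O(1)}$. By Theorem 2.2.2, all circuits of depth at most $d-1$ and size at most $M$ are $p$-tame for some $p=\Theta(\log^{2-d}m)$.

Next, for a large constant $C$, set
$$k=\lceil C\Lambda\log^{d-1}m\rceil,\quad K=2\cdot16^{d+1}k,\quad\alpha=\frac1{200\log K},\quad\eta=e^{-2\alpha pk}.$$
Until $C$ is chosen, implicit constants do not depend on it. As $\log K\le\log C+O(\Lambda)$,
$$\frac{k}{\log K}\ge\Omega\Big(\frac C{\log C}\Big)\log^{d-1}m,\qquad\eta\le m^{-\Omega(C/\log C)}.\tag{4.1}$$
In particular, a large enough $C$ makes $(mk)^{O(1)}\eta$ smaller than any prescribed power of $1/m$. Below, $\mathcal D$ is any $(K,\beta)$-biased distribution, and $\beta$ is chosen last.

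## 4.1 Circuits of smaller depth

For depth below $d$ we can afford to add errors over the gates. We need the resulting approximation for a circuit multiplied by a polynomial.

**Lemma 4.1.1.** *Let $G$ be a circuit of depth $j\le d-1$ and size at most $M$. Let $\deg h\le\ell$, where $k\le\ell\le16^{d-j}k$. Then $\|F_{8\ell}(Gh)\|_1\le(\log m)^{O(k)}\|h\|_1$, and*
$$\|Gh-F_{8\ell}(Gh)\|_{\mathcal D}\le(mk)^{O(1)}\eta\,\|h\|_*+\sqrt\beta\,(\log m)^{O(k)}\|h\|_1.$$

*Proof.* Only coefficients of $G$ of degree at most $17\ell$ contribute to $F_{8\ell}(Gh)$. So the first claim follows from (2.2).

For the second, induct on $j$. If $j=0$, then $\deg(Gh)\le\ell+1$ and the error is zero. Since $F_{8\ell}h=h$, the claim is unchanged by complementing $G$. So let $G=G_1\vee\dots\vee G_{u-1}$, append $G_u\equiv1$, and call the cells $E_1,\dots,E_u$.

Put $g_i=F_{8\ell}(E_ih)$. Then $\sum_ig_i=h$ and $\deg g_i\le16\ell$. Each $E_i$ is a difference of two circuits of depth at most $j$ and size at most $M$. Lemma 3.2.1, Lemma 3.1.1 and the first claim give
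$$\|g_i-E_ih\|\le6\eta\|h\|_*,\qquad\|g_i\|_*\le O(k)\|h\|_*,\qquad\|g_i\|_1\le(\log m)^{O(k)}\|h\|_1.$$

The error $Gh-F_{8\ell}(Gh)$ equals $g_u$ where $G=1$, and equals $-\sum_{i<u}g_i$ where $G=0$. So at every point
$$|Gh-F_{8\ell}(Gh)|\le\sum_{i<u}\big(|G_ig_u|+|(1-G_i)g_i|\big).$$
Each summand has the form $|G'g|$, where $G'$ has depth at most $j-1$ and vanishes on the cell belonging to $g$. Hence $\|G'g\|\le6\eta\|h\|_*$.

The polynomial $H=F_{128\ell}(G'g)$ has degree at most $K/2$ and satisfies $\|H\|\le\|G'g\|$. By (2.1),
$$\|G'g\|_{\mathcal D}\le\|G'g-H\|_{\mathcal D}+6\eta\|h\|_*+\sqrt\beta\,\|H\|_1.$$
Bound the first and last terms by the induction hypothesis with $16\ell$ in place of $\ell$. Then add the at most $2M$ summands. ∎

## 4.2 Decomposition by erasures

The function $T_i-\Pi_i$ indicates that $T_i$ accepts and so does an earlier subcircuit. We split it according to how robust that overlap is.

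**Definition 4.2.1.** A function $b=(b_1,\dots,b_r)$ is an *$S$-piece of height $H$* if:

1. $b$ does not depend on the variables in $S$;
2. $|b(x)|\le H$ for all $x$;
3. if $b_i(x)\ne0$, then some $T_j$ with $j<i$ equals $1$ on the whole $S$-subcube through $x$;
4. each $b_i$ takes at most $t+1$ nonzero values, each on a simple set.

Condition (2) bounds the whole vector, so it controls all cells at once. Let $p_0$ be as in Lemma 2.2.5.

**Lemma 4.2.2.** *There are finitely many numbers $q_\nu\in[\frac1{200t},\frac12]$, coefficients $c_\nu$ with $\sum_\nu|c_\nu|\le t\,11^J$, and random pairs $(S_\nu,b^\nu)$ with these properties. The set $S_\nu$ is $p_0q_\nu$-random, $b^\nu$ is an $S_\nu$-piece of height $e^{4q_\nu t}$, and*
$$\Big\|T-\Pi-\sum_\nu c_\nu\,\mathbb E\,b^\nu\Big\|\le\epsilon/5.$$

*Proof.* Apply Lemma 2.2.5 to the $T_i$, giving $T_r$ the tree with no queries. Fix the sets $Z_a$ for now.

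If the rule succeeds at $x$ and $T_i(x)=1$, call $i$ *active*, and let $Y_i\subseteq Z$ be the set of variables its tree queries on $x$. Let $T^\circ(x)$ be the indicator vector of the active indices. For $S\subseteq Z$, say that $i$ *survives* $S$ if it is active and $Y_i\cap S=\emptyset$. Let $I(S)$ be the least survivor, or $\infty$ if there is none.

Changing $x$ inside $S$ changes neither the trees nor any path that avoids $S$. So the survivors and their sets $Y_i$ do not depend on the variables in $S$. Moreover, a surviving $T_i$ equals $1$ on the $S$-subcube.

For a $q$-random $S\subseteq Z$ define
$$a_i(q)=\Pr[I(S)=i\mid Y_i\cap S=\emptyset]=(1-q)^{-|Y_i|}\Pr[I(S)=i]$$
if $i$ is active, and $a_i(q)=0$ otherwise.

*Differences of $a$ are averages of pieces.* For $q\le1/4$, let $S'\subseteq Z$ be $2q$-random and let $S$ be a $\frac12$-random subset of $S'$. Put
$$b_i=(1-2q)^{-|Y_i|}\,1[I(S')=i]\;1[I(S)<i].$$
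Conditioned on $Y_i\cap S'=\emptyset$, the set $S$ is a $q$-random subset of $Z\setminus Y_i$, and $I(S)=i$ implies $I(S')=i$. Hence
$$\mathbb E\,b=a(2q)-a(q).$$
At most one coordinate of $b(x)$ is nonzero, so $|b|\le(1-2q)^{-t}\le e^{4qt}$.

For $1/4<q\le1/2$, let $S\subseteq Z$ be $q$-random and put
$$b_i=(1-q)^{-|Y_i|}\,1[i\text{ survives }S]\;1[I(S)<i].$$
Then $\mathbb E\,b=T^\circ-a(q)$, and $|b|\le\sqrt r\,e^{2qt}\le e^{4qt}$.

In both cases $b$ is an $S$-piece. Conditions (1) and (3) follow from the remarks on survivors, and (4) follows from Lemma 2.2.5(3). Start at any $q\in[\frac1{200t},\frac1{100t}]$ and double it until it exceeds $1/4$. The differences telescope, so $T^\circ-a(q)$ is a sum of at most $t$ such averages.

*Extrapolation to $q=0$.* Suppose the rule succeeds at $x$. We can find $I(S)$ by scanning the first active $Y_i$ not yet known to meet $S$. We test its untested elements one at a time, start again on finding an element of $S$, and stop if the set is exhausted.

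At most $t^u$ runs of this procedure find exactly $u$ elements. If such a run ends at $i$, it contributes $q^u(1-q)^w$ to $a_i(q)$, where $0\le w\le tu$ counts the negative tests outside $Y_i$. So $a$ is a polynomial in $q$ with $a(0)=\Pi(x)$. For complex $|q|\le1/(4t)$,
$$|a(q)|\le\sum_{u\ge0}\big(t|q|(1+|q|)^t\big)^u\le2.$$
By Cauchy's estimates, $a$ is within $25^{-J}$ of its degree $J$ Taylor polynomial on $[0,\frac1{100t}]$.

Take the nodes $q_u=(1+u/J)/(200t)$ for $0\le u\le J$, and let $\gamma_u$ be the Lagrange coefficients for evaluation at $0$. Then $\sum_u\gamma_u=1$ and
$$\sum_u|\gamma_u|\le\sum_u\frac{(2J)^J}{u!\,(J-u)!}\le(4e)^J\le11^J.$$
Consequently $|\sum_u\gamma_ua(q_u)-\Pi(x)|\le2^{-J}$.

*Conclusion.* The vector $T-\Pi-\sum_u\gamma_u(T^\circ-a(q_u))$ has length at most $2^{-J}$ when the rule succeeds. When the rule fails it equals $T-\Pi$, of length at most $\sqrt r$. Average over the sets $Z_a$ and expand each $T^\circ-a(q_u)$ into pieces. The norm of the error is at most $2^{-J}+\sqrt{rm2^{-t}}\le\epsilon/5$. ∎

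## 4.3 Approximating one piece

We first replace each $T_j$ by a circuit that ignores $S$. Choose $\lceil m/\delta^2\rceil$ assignments to $S$ that hit a zero of $T_j$ in every $S$-subcube where the zeros have density above $\delta^2$. A random choice works with positive probability, since there are at most $2^m$ subcubes.

Let $T_j^S$ be the AND of the restrictions of $T_j$ by these assignments. After merging top gates, both $T_j^S$ and $T_jT_j^S$ have depth at most $d-1$ and size at most $M$. Let $\Pi_j^S$ be the cells of the list $T_1^S,\dots,T_r^S$.

For an $S$-piece $b$ define
$$h_{ij}=F_{8k}(\Pi_j^Sb_i),\qquad Q_i=\sum_{j<i}T_j^S\,h_{ij},\qquad Q_i'=\sum_{j<i}T_jT_j^S\,h_{ij}.$$
The function $Q$ does not depend on the variables in $S$. The function $Q_i'$ vanishes on cell $i$ of the original list.

**Lemma 4.3.1.** *Let $C$ be large enough. Suppose that $(S,b)$ is random, $S$ is $\rho$-random, and $b$ is always an $S$-piece of height $H$. Then*
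$$\|\mathbb E(Q'-b)\|\le H\big(m^2\delta+(mk)^{O(1)}\eta+73k\,e^{-\rho k/2}\big).$$

*Proof.* Scale so that $H=1$, and first fix $(S,b)$. By condition (3), $\Pi_j^Sb_i=0$ for $j\ge i$. Therefore
$$Q=\sum_jT_j^SF_{8k}(\Pi_j^Sb),\qquad b=\sum_jT_j^S\,\Pi_j^Sb.$$

Insert the integral of Lemma 3.1.1(1) and apply Lemma 3.3.1. The growth allowed by that lemma is $\exp(O(|\theta|\log^{d-1}m))$. By (4.1), the decay of $\kappa$ cancels it when $C$ is large. Hence $\|Q\|\le72k$, and $W=Q-b$ satisfies
$$\|W\|\le73k.$$

Each function $h_{ij}-\Pi_j^Sb_i$ has no coefficients of degree at most $8k$, and its $\|\cdot\|_*$ norm is $O(k)$. Lemma 3.2.1(2), summed over $i$ and $j$, gives
$$\|W^{\le k}\|\le(mk)^{O(1)}\eta.$$

On an $S$-subcube where $T_j^S=1$, the zeros of $T_j$ have density at most $\delta^2$, and $h_{ij}$ is constant. So $\|T_j^S(1-T_j)h_{ij}\|\le\delta$, and
$$\|Q'-Q\|\le m^2\delta.$$

Now average over $(S,b)$. Since $W$ ignores the variables in $S$, we have $\hat W(A)=0$ unless $A\cap S=\emptyset$. By Cauchy–Schwarz,
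$$|\mathbb E\,\hat W(A)|^2\le(1-\rho)^{|A|}\,\mathbb E|\hat W(A)|^2.$$
Summing over $A$ gives $\|\mathbb EW\|^2\le\mathbb E\|W^{\le k}\|^2+e^{-\rho k}\,\mathbb E\|W\|^2$. The three bounds above finish the proof. ∎

## 4.4 Fooling AC⁰

*Proof of the Main Lemma.* Let $Q'^{\,\nu}$ be the function built in Section 4.3 from the piece $b^\nu$ of Lemma 4.2.2. Define
$$v=T-\sum_\nu c_\nu\,\mathbb E\,Q'^{\,\nu}.$$
Then $v_i=1$ at every point of cell $i$. Since the cells partition the cube, at every point
$$|v-\Pi|^2=|v|^2-1.\tag{4.2}$$

*The uniform distribution.* By Lemmas 4.2.2 and 4.3.1,
$$\|v-\Pi\|\le\frac\epsilon5+t\,11^J\Big(e^{2t}m^2\delta+e^{2t}(mk)^{O(1)}\eta+73k\max_\nu e^{-q_\nu(p_0k/2-4t)}\Big).$$
The term with $\delta$ contributes $\epsilon/10$. By (4.1), the term with $\eta$ contributes at most $\epsilon/10$ for large $C$.

For the last term, $p_0k/2-4t\ge\Omega(C\Lambda t)$ and $q_\nu\ge1/(200t)$. So the exponential is at most $(\epsilon/\log m)^{\Omega(C)}$. Its multiplier $73kt\,11^J$ is at most $C((\log m)/\epsilon)^{O(1)}$. This term also contributes at most $\epsilon/10$ for large $C$. Thus
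$$\|v-\Pi\|\le\epsilon/2.$$

*Passing to a polynomial.* Each $v_i$ is a linear combination, with total absolute coefficient $m^{O(1)}$, of products $Gh$. These are $T_i\cdot1$ and the products $(T_jT_j^S)\cdot h_{ij}$. In each of them $G$ has depth at most $d-1$ and size at most $M$, and
$$\deg h\le16k,\qquad\|h\|_*\le(mk)^{O(1)},\qquad\|h\|_1\le(\log m)^{O(k)}.$$
The last bound uses condition (4) of Definition 4.2.1 and (2.2).

Replace every such $Gh$ by $F_{128k}(Gh)$. This gives a vector $R$ of polynomials of degree at most $K/2$, with $\|R\|_1\le(\log m)^{O(k)}$. It does not depend on $\mathcal D$.

Put $\xi=\epsilon^2/100$. By Lemma 4.1.1 and (4.1), we can fix $C$, and then $\beta=(\log m)^{-O(k)}$, so that for every $(K,\beta)$-biased $\mathcal D$, including $\mathcal U$,
$$\|v-R\|_{\mathcal D}\le\xi,\qquad\sqrt\beta\,\|R\|_1\le\xi.$$

*The distribution $\mathcal D$.* By (2.1), $\|v\|_{\mathcal D}\le\|v\|+3\xi$. Apply (4.2) under both distributions:
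$$\|v-\Pi\|_{\mathcal D}^2=\|v\|_{\mathcal D}^2-1\le\Big(\sqrt{1+\epsilon^2/4}+3\xi\Big)^2-1\le\epsilon^2/2.$$
So $P=1-R_r$ satisfies $\|f-P\|_{\mathcal D}\le\epsilon/\sqrt2+\xi\le\epsilon$. ∎

*Proof of Main Theorem 1.* Apply the Main Lemma with error $\epsilon/3$ and size bound $3m$. Decrease $\beta$ so that $\beta L\le\epsilon/3$. Then
$$|\mathbb E_{\mathcal D}f-\mathbb E_{\mathcal U}f|\le\|f-P\|_{\mathcal D}+\beta L+\|f-P\|\le\epsilon.$$
A $(K,\beta)$-biased distribution can be sampled explicitly from $O(\log(K/\beta)+\log\log n)$ bits [NN93]. This gives the stated seed length. ∎

**Remark 4.4.1** (Mansour's lower bound). Parity on $\Omega(\log^{d-1}m)$ bits has a depth $d$ circuit of size $\sqrt m$ with an AND gate on top. Take the AND of $\lceil\log(1/\epsilon)\rceil-1$ such parities on disjoint variables. It accepts with probability greater than $\epsilon$.

Now condition the uniform distribution on the total parity having the value that forces rejection. Every proper subset of the variables remains uniform. So $\Omega(\log^{d-1}m\log(1/\epsilon))$-wise independence is necessary.

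**Remark 4.4.2** (Sandwiching). By linear programming duality, as in [Baz09, DETT10], Main Theorem 1 gives $\epsilon$-sandwiching polynomials of degree $K$ and $L_1$ norm $(\log m)^{O(K)}$. For DNFs this norm is $(\log m)^{O(\Lambda\log m)}$.

The proof of [Oh20, Theorem 3.2.6] uses such a bound with $\log(1/\epsilon)$ in place of $\Lambda$, although the lemma it invokes provides $\log(m/\epsilon)$. Our result supplies the stronger bound for $1/m\le\epsilon\le1/\log m$.

# Chapter 5. Deterministic learning of AC⁰

As in [Oh20], the learner keeps the Fourier coefficients that are large on a small biased sample. Our individual estimates may have error far above the selection threshold. The Main Lemma instead controls the sum of their squared errors.

## 5.1 A deterministic Goldreich–Levin algorithm

Let $\mathbb F$ be a finite field of characteristic two. For $a,u\in\mathbb F$, define $x(a,u)\in\{0,1\}^n$ by $x(a,u)_e=\operatorname{Tr}(ua^{e-1})$. Let $\mathcal D$ be its distribution for uniform $a,u$. This is the powering construction of [AGHP92].

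With $p_A(X)=\sum_{e\in A}X^{e-1}$, we have $\chi_A(x(a,u))=(-1)^{\operatorname{Tr}(up_A(a))}$. So every nonempty parity has bias at most $n/|\mathbb F|$. Write $\tilde h(A)=\mathbb E_{\mathcal D}[h\chi_A]$.

The next lemma is the list decoding of Reed–Solomon codes concatenated with Hadamard codes [Sud97, GS00]. We include the argument to fix the parameters.

**Lemma 5.1.1.** *Let $0<\theta\le1$ and $|\mathbb F|\ge100n/\theta^4$. Given the values of a Boolean function $f$ at the points $x(a,u)$, all $A$ with $|\tilde f(A)|\ge\theta$ can be found deterministically in time $\mathsf{poly}(|\mathbb F|)$.*

*Proof.* Compute $w(a,c)=\mathbb E_u[f(x(a,u))(-1)^{\operatorname{Tr}(uc)}]$ for all $a,c$. Mark the pairs with $|w(a,c)|\ge\theta/2$. By Parseval's identity there are at most $4|\mathbb F|/\theta^2$ marked pairs.

By linear algebra, find a nonzero polynomial $\Psi(X,Y)$ that vanishes on them, with $\deg_X\Psi\le\theta|\mathbb F|/4$ and $\deg_Y\Psi\le16/\theta^3$.

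We have $\tilde f(A)=\mathbb E_a\,w(a,p_A(a))$. If $|\tilde f(A)|\ge\theta$, then at least $\theta|\mathbb F|/2$ of the pairs $(a,p_A(a))$ are marked. This exceeds the degree of $\Psi(X,p_A(X))$, so that polynomial is zero.

All roots of $\Psi$ in $\mathbb F[X]$ of degree below $n$ can be found deterministically in time $\mathsf{poly}(|\mathbb F|)$ [RR00]. For each root of the form $p_A$, compute $\tilde f(A)$ directly. ∎

## 5.2 Learning from a biased distribution

*Proof of Main Theorem 2.* Put $\gamma=\epsilon/12$. Take $P$, $L\ge1$ and $\beta$ from the Main Lemma with error $\gamma$ and size bound $12m$. Put $\theta=\gamma^2/L$, and choose the smallest $\mathbb F$ with
$$\beta':=n/|\mathbb F|\le\min\{\beta,\theta^4/100\}.$$

The algorithm queries all points $x(a,u)$ and finds $\mathcal L=\{A:|\tilde f(A)|\ge\theta\}$. It forms
$$g=\sum_{A\in\mathcal L}\tilde f(A)\chi_A$$
and outputs the hypothesis $1[g\ge1/2]$. The running time is $\mathsf{poly}(n)(\log m)^{O(K)}$, as required.

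For any family $\mathcal A$ of at most $3/\theta^2$ sets, the Gram matrix of their characters under $\mathcal D$ has norm at most $1+\beta'|\mathcal A|\le2$. So every function $h$ satisfies
$$\sum_{A\in\mathcal A}\tilde h(A)^2\le2\|h\|_{\mathcal D}^2.\tag{5.1}$$
Applying this to $f$ and to subfamilies of $\mathcal L$ shows that $|\mathcal L|\le2/\theta^2$. The family $\mathcal H=\{A:|\hat P(A)|\ge2\theta\}$ has at most $L/(2\theta)\le1/\theta^2$ members.

Let $\Delta_A=\tilde f(A)-\hat P(A)$. This differs from $\widetilde{(f-P)}(A)$ by at most $\beta'L$. By (5.1) and the Main Lemma,
$$\sum_{A\in\mathcal L\cup\mathcal H}\Delta_A^2\le4\gamma^2+6(\beta'L/\theta)^2\le5\gamma^2.$$
For $A\in\mathcal H\setminus\mathcal L$ we have $|\hat P(A)|\le2|\Delta_A|$. Therefore
$$\|g-P\|^2=\sum_{A\in\mathcal L}\Delta_A^2+\sum_{A\in\mathcal H\setminus\mathcal L}\hat P(A)^2+\sum_{A\notin\mathcal L\cup\mathcal H}\hat P(A)^2\le20\gamma^2+2\theta L=22\gamma^2.$$
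The Main Lemma also gives $\|f-P\|\le\gamma$, so $\|f-g\|\le6\gamma=\epsilon/2$. The hypothesis errs with probability at most $4\|f-g\|^2\le\epsilon$. ∎

# Chapter 6. Conclusions

For fixed depth and $1/m\le\epsilon\le1/\log m$, we have determined the independence needed to fool AC⁰ up to a constant factor. In the same range, the Fourier learning algorithm of Mansour and Tal can be made deterministic with only a constant factor change in its exponent.

The power $d-1$ in Main Theorem 2 will be hard to lower. Run a deterministic learner on the zero function. If it makes few queries, the indicator of the unqueried points gives the same answers and is far from zero, so it has no small circuit. A smaller power at constant error would thus give depth $d$ lower bounds of $2^{n^{1/(d-1)+\Omega(1)}}$ for a function computable in time $2^{O(n)}$. That is beyond the bounds we know of [Hås86, LZ26].

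Two gaps remain at constant error. We do not know whether the factor $\log\log m$ in the independence is necessary. Our learner for polynomial size DNFs takes time $n^{O((\log\log n)^2)}$, so it does not give the polynomial time derandomization of Jackson's algorithm asked for in [Oh20].
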